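\documentclass[a4paper,11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vrad}{{\rm vrad}}
\newcommand{\iq}{{\rm iq}}

\begin{document}
\small

\title{\bf The smallest intersections of rotated cubes\\ and the volume of polytopes with few facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Hmadi and Liakopoulos determined, up to an absolute constant, the smallest volume radius of an intersection of $m$ rotated cubes in $\R^n$.
We prove a lower bound which is asymptotically exact in the number of rotations, provided that $m\to\infty$ and $\ln m=o(n)$.
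More generally, if $\rho\to\infty$ and $\rho=o(\sqrt n)$, then a polytope which contains the Euclidean unit ball and has volume radius at most $\rho$ has at least $(1-o(1))e^{-1}\sqrt{2\pi n}\,\rho\,(1-\rho^{-2})^{-n/2}$ facets, and independent rotations of the cube attain this number.
In the same range this gives the asymptotic number of facets needed for a prescribed isoperimetric quotient.
The proof yields a dimension-free analogue of \v Sid\'ak's lemma for Lebesgue measure, valid for half-spaces whose boundaries are far from the origin, with asymptotically optimal constants.
Finally, for the unit ball of $\ell_p^n$, $1\ls p<2$, and every fixed number of rotations, we find the limit of the smallest normalized volume radius and show that independent rotations attain it.
\end{abstract}

\section{Introduction}\label{section:1}

When a convex body is intersected with rotated copies of itself, its volume decreases towards that of its inscribed ball.
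The standard way to make it decrease quickly is to choose the rotations at random.
We ask how many rotations can be saved by choosing them in the best possible way.
Our results are lower bounds, valid for all rotations, which match the random construction for the cube and for the unit balls of $\ell_p^n$, $1\ls p<2$, in the ranges described below.

Let $\vrad(K)=(|K|/|B_2^n|)^{1/n}$ denote the volume radius of $K\subseteq\R^n$.
Let $Q_n=[-1/2,1/2]^n$ and
$$ v_{m,n}=\min_{U_1,\ldots,U_m\in O(n)}\left|\bigcap_{i=1}^mU_iQ_n\right|^{1/n}. $$
Hmadi and Liakopoulos~\cite[Theorem~1.8]{HL} proved that
\begin{equation}\label{eq:HL}
 v_{m,n}\simeq\frac1{\sqrt{\min\{n,\ln(e+m)\}}},
\end{equation}
that independent rotations attain this order, and that no unconditional isotropic body gives a smaller order.
Their lower bound rests on the estimates of Carl and Pajor~\cite{CP} and B\'ar\'any and F\"uredi~\cite{BF}; see also Gluskin~\cite{Gluskin} and Ball and Pajor~\cite{BP}.

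A constant factor in \eqref{eq:HL} corresponds to a power of $m$.
Thus \eqref{eq:HL} does not exclude that $m$ well chosen rotations do the work of $m^2$ random ones.
When $\ln m=o(\sqrt n)$, a careful use of \v Sid\'ak's lemma~\cite{Sidak} reduces the possible saving to a factor of order $\ln m$; see the end of Section~\ref{section:4}.
Our main result shows that not even a fixed proportion of the rotations can be saved.
For $\rho>1$ and $U_1,\ldots,U_m\in O(n)$ put
$$ N_n(\rho)=\frac{\sqrt{2\pi n}}{e}\,\rho\left(1-\frac1{\rho^2}\right)^{-n/2},\qquad D_m=\bigcap_{i=1}^mU_i[-1,1]^n. $$
The polytope $D_m$ contains $B_2^n$ and has at most $2nm$ facets.

\begin{theorem}\label{th:main}
Let $\rho=\rho(n)$ satisfy $\rho\to\infty$ and $\rho/\sqrt n\to0$ as $n\to\infty$, and fix $0<\varepsilon<1$.
\begin{enumerate}
\item[{\rm (i)}] For all large $n$, every polytope $P\supseteq B_2^n$ with $\vrad(P)\ls\rho$ has at least $(1-\varepsilon)N_n(\rho)$ facets.
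In particular, if $2nm<(1-\varepsilon)N_n(\rho)$, then $\vrad(D_m)>\rho$ for every choice of $U_1,\ldots,U_m$.
\item[{\rm (ii)}] If $2nm\gr(1+\varepsilon)N_n(\rho)$ and $U_1,\ldots,U_m$ are independent and Haar-distributed, then
$$ \Pp\{\vrad(D_m)\ls\rho\}\to1. $$
\end{enumerate}
\end{theorem}

No symmetry is assumed in (i).
The range of $\rho$ corresponds to an unbounded, subexponential number of rotations, and there \eqref{eq:HL} takes the following form.

\begin{corollary}\label{cor:profile}
Let $m=m(n)\to\infty$ with $\ln m=o(n)$, and fix $\varepsilon>0$.
With probability tending to one, the intersection of $\lceil(1+\varepsilon)m\rceil$ independent Haar rotations of $Q_n$ has volume less than $v_{m,n}^n$.
If moreover $\ln m=o(\sqrt n)$, then
\begin{equation}\label{eq:expansion}
 \frac{\pi e}{2v_{m,n}^2}=2\ln m+\ln\ln m+2+\ln\frac4\pi+o(1),
\end{equation}
and the same expansion holds in probability when the minimizing rotations are replaced by $m$ independent Haar rotations.
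\end{corollary}

Theorem~\ref{th:main} also applies to the isoperimetric problem for polytopes.
Write $\iq(K)=|\partial K|/|K|^{(n-1)/n}$, where $|\partial K|$ is the surface area.
Ball, B\"or\"oczky and Naor~\cite{BBN} showed that the smallest isoperimetric quotient of a polytope with $N$ facets has order $\max\{\sqrt n,n/\sqrt{1+\ln(N/n)}\}$.
For a prescribed quotient in our range, this determines $N/n$ up to a power.
We obtain $N$ up to a factor $1+o(1)$.

\begin{corollary}\label{cor:isoperimetry}
Let $\rho\to\infty$ and $\rho/\sqrt n\to0$.
The least number of facets of a convex polytope $P\subseteq\R^n$ with $\iq(P)\ls\rho\,\iq(B_2^n)$ is $(1+o(1))N_n(\rho)$.
\end{corollary}

The lower bound has a dimension-free version.
Let $\Psi$ be the upper tail of the standard normal distribution, and consider a polyhedron
\begin{equation}\label{eq:polyhedron}
 K=\{x\in\R^n:\langle x,v_i\rangle\ls b_i,\ 1\ls i\ls N\},\qquad v_i\in S^{n-1},\quad b_i>0.
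\end{equation}
\v Sid\'ak's lemma and the trivial bound on the Gaussian density give $|K|\gr(2\pi)^{n/2}\prod_i(1-2\Psi(b_i))$.
When the $b_i$ are large, one can gain a factor $e^{n/2}$ and also remove the factor $2$.

\begin{theorem}\label{th:lebesgue-sidak}
There are absolute constants $s_0,C>0$ such that, for all $n,N\gr1$ and $s\gr s_0$, every polyhedron \eqref{eq:polyhedron} with $\min_ib_i\gr s$ satisfies
\begin{equation}\label{eq:lebesgue-sidak}
 |K|\gr(2\pi e)^{n/2}\exp\left(-\left(1+\frac{C\ln^2s}{s^2}\right)\sum_{i=1}^N\Psi(b_i)\right).
\end{equation}
The statement becomes false if $2\pi e$ is replaced by a larger constant, or if $1$ is replaced by a smaller one.
\end{theorem}

Two related results concern spherical caps.
Hoehner and Kur~\cite{HK} used \v Sid\'ak's lemma to show that, among $N$ congruent caps of total measure one which come in antipodal pairs, random caps asymptotically cover the most, provided that $N\to\infty$ and $\ln N=o(\sqrt n)$.
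Jones and McPartlon~\cite{JM} gave a lower bound for the circumradius of $\{x:\max_i\langle x,v_i\rangle\ls1\}$ with the optimal leading constant.
The volume is governed by a different regime.
In Theorem~\ref{th:main}, the facets cut from the relevant sphere caps of total measure about $\rho^2$, and the uncovered part has measure about $e^{-\rho^2}$.

For a fixed number of cubes we do not know whether independent rotations are asymptotically optimal, and we do not treat $\ln m\gr cn$.
For the cross-polytope, the polar of the cube, the problem can be solved for every fixed $m$.
Let $\gamma$ be the standard Gaussian measure on $\R$, let $H(\nu)=\int\ln\frac{d\nu}{d\gamma}\,d\nu$, and put
$$ c_{p,m}=\sup_\nu\ e^{-mH(\nu)}\left(\int|y|^p\,d\nu(y)\right)^{-1/p}, $$
where $\nu$ ranges over the probability measures on $\R$ with $\int y^2\,d\nu=1$ and $H(\nu)<\infty$.

\begin{theorem}\label{th:lp}
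Fix $1\ls p<2$ and $m\gr2$.
Then
$$ \lim_{n\to\infty}\ \min_{U_1,\ldots,U_m\in O(n)}n^{\frac1p-\frac12}\,\vrad\left(\bigcap_{j=1}^mU_jB_p^n\right)=c_{p,m}. $$
For independent Haar rotations the normalized volume radius converges in probability to the same limit.
\end{theorem}

To prove Theorems~\ref{th:main}(i) and~\ref{th:lebesgue-sidak}, we test $K$ against a narrow Gaussian whose center is random.
We show that, on average, each half-space costs no more than a convex penalty which is very small near its boundary.
After all half-spaces have been replaced by penalties, Jensen's inequality is essentially sharp.
Removing one constraint at a time is the cavity method, used for random half-spaces by Shcherbina and Tirozzi~\cite{ST}.
Here the normals are arbitrary, and Gaussian isoperimetry takes the place of their randomness.

Section~\ref{section:2} contains the notation and the facts on Gaussian comparison that we need.
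The replacement argument is carried out in Section~\ref{section:3}.
Theorems~\ref{th:main} and~\ref{th:lebesgue-sidak} and the two corollaries are deduced in Section~\ref{section:4}.
Section~\ref{section:5}, which is independent of Sections~\ref{section:3} and~\ref{section:4}, proves Theorem~\ref{th:lp}.
Two one-dimensional computations are deferred to Appendix~\ref{appendix}.

\section{Notation and preliminary facts}\label{section:2}

The symbol $|\cdot|$ stands for both the Euclidean norm and the volume, $B_p^n$ is the unit ball of $\ell_p^n$, $\omega_n=|B_2^n|$, and $\sigma$ is the uniform probability measure on $S^{n-1}$.
A rotation is any element of $O(n)$.
The letters $c,C$ denote positive absolute constants, $a\simeq b$ means $ca\ls b\ls Ca$, and $a\sim b$ means $a/b\to1$ as $n\to\infty$.
By Stirling's formula,
\begin{equation}\label{eq:stirling}
 \frac{c}{\sqrt n}(2\pi e)^{n/2}\ls\omega_nn^{n/2}\ls(2\pi e)^{n/2}.
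\end{equation}
If $K$ is a convex body containing the origin in its interior, $\alpha(r)=\sigma\{\theta:r\theta\in K\}$ and the $U_i$ are independent Haar rotations, then polar integration gives, as in \cite[Lemma~4.1]{HL},
\begin{equation}\label{eq:radial}
 \E\left|\bigcap_{i=1}^mU_iK\right|=n\omega_n\int_0^\infty r^{n-1}\alpha(r)^m\,dr.
\end{equation}

We write $\varphi$ and $\Phi=1-\Psi$ for the standard normal density and distribution function, and recall that
\begin{equation}\label{eq:mills}
 y\ls\frac{\varphi(y)}{\Psi(y)}\ls y+\frac1y\qquad(y>0).
\end{equation}
The entropy of a random vector $X$ with density $f_X$ is $h(X)=-\E\ln f_X(X)$.

From now on, $X$ is either a standard Gaussian vector in $\R^n$ or a uniform random point of $\sqrt nB_2^n$.
Thus $e^{h(X)}$ equals $(2\pi e)^{n/2}$ or $\omega_nn^{n/2}$, respectively.
Further, $G$ is a standard Gaussian vector in $\R^n$, $g$ is a standard normal variable, and $X,G,g$ are independent.

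We say that a real random variable is of class $\mathcal L(\ell)$ if it has the law of $\phi(g)$ for a nondecreasing $\ell$-Lipschitz function $\phi$.
There are two sources of such variables.
\begin{enumerate}
\item[(A)] If $\mu$ is a probability measure on $\R^n$ with density $e^{-|x|^2/(2t)-V(x)}$, where $V:\R^n\to\R\cup\{+\infty\}$ is convex, then $\langle x,v\rangle$ is of class $\mathcal L(\sqrt t)$ under $\mu$ for every $v\in S^{n-1}$.
\item[(B)] Every $\ell$-Lipschitz function of $(X,G,g)\in\R^{2n+1}$ is of class $\mathcal L(\ell)$.
\end{enumerate}
In (A), the marginal has a density of the same form by Pr\'ekopa's theorem, and Caffarelli's contraction theorem~\cite{Caffarelli} applies on the line.
For (B), the theorem of Bakry and Ledoux~\cite{BL} states that a weighted Riemannian manifold of total mass one and Bakry--\'Emery curvature at least one satisfies $\Pp(A_r)\gr\Phi(\Phi^{-1}(\Pp(A))+r)$, where $A_r$ is the $r$-neighborhood of $A$.
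Applied to sublevel sets, this shows that the quantile function of an $\ell$-Lipschitz function, composed with $\Phi$, is $\ell$-Lipschitz.
The theorem covers Gaussian space and its product with the sphere $\sqrt nS^{n+1}$, which has Ricci curvature one.
The first $n$ coordinates of a uniform point of this sphere are uniform in $\sqrt nB_2^n$, so (B) holds for both choices of $X$.

The next lemma is an instance of the cut criterion of Karlin and Novikoff~\cite{KN}.

\begin{lemma}\label{lem:cut}
Let $Y$ be of class $\mathcal L(\ell)$, and let $Y_0=\ell g+y_0$, where $y_0$ is chosen so that $\E\Psi(Y_0)=\E\Psi(Y)$.
Then $\E A(\Psi(Y))\ls\E A(\Psi(Y_0))$ for every convex $A:(0,1)\to[0,\infty)$.
\end{lemma}

\begin{proof}
Realize $Y$ as $\phi(g)$, and put $q(y)=\Psi(\phi(y))$ and $q_0(y)=\Psi(\ell y+y_0)$.
The function $\phi(y)-\ell y$ is continuous and nonincreasing, and $\E q(g)=\E q_0(g)$.
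Hence there is $y_1$ such that $q_0\gr q$ on $(-\infty,y_1]$ and $q_0\ls q$ on $[y_1,\infty)$.
If $A'$ is the right derivative of $A$, then $A'\circ q$ is nonincreasing, and therefore
$$ A(q_0)-A(q)\gr A'(q)(q_0-q)\gr A'(q(y_1))(q_0-q). $$
The last expression has Gaussian mean zero.
\end{proof}

We also need to know how a Gaussian tilt depends on its center.
These tilts are the measures of Eldan's stochastic localization~\cite{Eldan}.
For $V=0$, the first estimate below is the reverse isoperimetric inequality of~\cite{BL}.

\begin{lemma}\label{lem:tilts}
Let $V:\R^n\to\R\cup\{+\infty\}$ be convex and finite near the origin, let $t>0$ and $v\in S^{n-1}$.
For $z\in\R^n$ let $\mu_z$ be the probability measure with density proportional to $e^{-V(x)-|x-z|^2/(2t)}$.
Let $J$ be the interior of $\{\langle x,v\rangle:V(x)<\infty\}$, put
$$ \beta_z(y)=\Phi^{-1}\big(\mu_z\{x:\langle x,v\rangle\ls y\}\big)\qquad(y\in J), $$
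and let $\xi_z:\R\to J$ be the inverse of $\beta_z$.
Then
$$ |\beta_z(y)-\beta_{z'}(y)|\ls\frac{|z-z'|}{\sqrt t},\qquad |\xi_z(r)-\xi_{z'}(r')|\ls|z-z'|+\sqrt t\,|r-r'|. $$
\end{lemma}

\begin{proof}
Let $S=\{\langle x,v\rangle\ls y\}$ and $\theta\in S^{n-1}$.
The derivative of $z\mapsto\mu_z(S)$ in the direction $\theta$ is $t^{-1}\operatorname{Cov}_{\mu_z}(\mathbf 1_S,\langle x,\theta\rangle)$.
By (A), $\langle x,\theta\rangle$ has the law of $\phi(g)$, where both $\phi(r)$ and $\sqrt t\,r-\phi(r)$ are nondecreasing.
Among sets of given measure, the covariance is largest for an upper level set.
Writing $\beta=\beta_z(y)$, we get
$$ \operatorname{Cov}_{\mu_z}(\mathbf 1_S,\langle x,\theta\rangle)\ls\operatorname{Cov}(\mathbf 1_{\{g>-\beta\}},\phi(g))\ls\sqrt t\operatorname{Cov}(\mathbf 1_{\{g>-\beta\}},g)=\sqrt t\,\varphi(\beta). $$
Thus $|\nabla_z\beta_z(y)|\ls t^{-1/2}$.
By (A) again, $\xi_z$ is $\sqrt t$-Lipschitz.
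If $y=\xi_{z'}(r')$, then $y=\xi_z(\beta_z(y))$ and $|\beta_z(y)-r'|\ls|z-z'|/\sqrt t$, which gives the second estimate.
\end{proof}

\section{Replacing half-spaces by convex penalties}\label{section:3}

Throughout this section $s\gr s_0$, where $s_0$ is a large absolute constant, and $4\ls L\ls3\ln s$.
We set
\begin{equation}\label{eq:parameters}
 t=\frac{50\ln s}{s^2},\qquad \delta=6tL+4Le^{-L},
\end{equation}
and take $s_0$ so large that $t\ls1/100$ and $\delta\ls\ln2$.
For $b\gr s$ define
\begin{equation}\label{eq:penalty}
 w_b(y)=be^{\delta-L}\left(y-b+\frac Lb\right)_+.
\end{equation}
This function is convex and vanishes on $(-\infty,1]$.
Our aim is the following estimate, in which $X_1$ is the first coordinate of $X$.

\begin{proposition}\label{prop:master}
Every polyhedron \eqref{eq:polyhedron} with $\min_ib_i\gr s$ satisfies
$$ \ln|K|\gr h(X)-\sum_{i=1}^N\E w_{b_i}(X_1). $$
\end{proposition}

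Let $\varphi_t$ be the density of $\sqrt tG$, and put $Z=X+\sqrt tG$.
Call $W:\R^n\to[0,+\infty]$ admissible if it is convex and vanishes on $B_2^n$.
For admissible $W$ and $a\in\R^n$ let
$$ F(W,a)=\E\ln\int_{\R^n}e^{\langle a,x\rangle-W(x)}\varphi_t(x-Z)\,dx,\qquad F(W)=\min_{a\in\R^n}F(W,a). $$
The logarithm is at most $\langle a,Z\rangle+t|a|^2/2$.
It is at least $|a|/4-C_{n,t}(1+|Z|^2)$, as one sees by integrating over a ball of radius $1/4$ inside $B_2^n$ on which $\langle a,x\rangle\gr|a|/4$.
Hence $F(W,\cdot)$ is finite, convex and coercive, and the minimum is attained.
Convexity also permits differentiation under the expectation.
The minimization centers the measures that appear below; centering as a substitute for symmetry in \v Sid\'ak's lemma goes back to Szarek and Werner~\cite{SW}.

\begin{lemma}\label{lem:replacement}
Let $W$ be admissible, $v\in S^{n-1}$ and $b\gr s$.
Let $\iota$ be $0$ on $\{\langle x,v\rangle\ls b\}$ and $+\infty$ elsewhere, and let $w(x)=w_b(\langle x,v\rangle)$.
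Then
$$ F(W+\iota)\gr F(W+w). $$
\end{lemma}

\begin{proof}
Let $a$ minimize $F(W+\iota,\cdot)$, and use the notation of Lemma~\ref{lem:tilts} with $V(x)=W(x)-\langle a,x\rangle$.
We have $F(W+\iota)=F(W,a)-I_0$ and $F(W+w)\ls F(W,a)-I_1$, where
$$ I_0=-\E\ln\mu_Z\{\langle x,v\rangle\ls b\},\qquad I_1=-\E\ln\int e^{-w}\,d\mu_Z\gr0. $$
So it suffices to prove that $I_0\ls I_1$.
Since $0\in J$, either $b\gr\sup J$ and $I_0=0$, or $b\in J$.
We assume the latter.

Put $\ell=\sqrt{1+2t}$ and $\tau=t/\ell^2$, and consider
$$ Y=\beta_Z(b),\qquad \eta=\xi_Z(g). $$
Given $Z$, the variable $\eta$ has the law of $\langle x,v\rangle$ under $\mu_Z$.
By Lemma~\ref{lem:tilts} and (B), $\eta$ is of class $\mathcal L(\ell)$ and $Y$ is of class $\mathcal L(\sqrt{(1+t)/t})$.
Define $u\in\R$ and $Y_0$ by
$$ \Psi(u)=\Pp\{\eta>b\}=\E\Psi(Y),\qquad Y_0=\frac{u+\sqrt{1-\tau}\,g}{\sqrt\tau}. $$
Then $\E\Psi(Y_0)=\Psi(u)$ and $(1-\tau)/\tau=(1+t)/t$.
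The functions $q\mapsto(\Psi^{-1}(q))_+$ and $q\mapsto-\ln(1-q)$ are convex on $(0,1)$, so Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:two-comparisons}
 \E Y_+\ls\E(Y_0)_+,\qquad I_0=-\E\ln\Phi(Y)\ls-\E\ln\Phi(Y_0).
\end{equation}

\smallskip
\noindent\emph{Step 1: a lower bound for $u$.}
The gradient of $F(W+\iota,\cdot)$ vanishes at $a$.
In the direction $v$ this says that
$$ \E\left[\frac1{\Phi(Y)}\int_{-\infty}^{Y}\xi_Z(r)\varphi(r)\,dr\right]=0. $$
Since $\xi_Z(Y)=b$, we have $\xi_Z(r)\gr b-\sqrt t\,(Y-r)$ for $r\ls Y$.
Moreover, $\E[y-g\mid g\ls y]\ls y_++1$ for every real $y$.
Consequently $b\ls\sqrt t\,(\E Y_++1)$.
By \eqref{eq:two-comparisons},
$$ \sqrt\tau\,\E Y_+\ls\E(u+g)_+=u\Phi(u)+\varphi(u), $$
and hence $b\ls\sqrt t+\ell(u_++\varphi(u))$.
For large $s_0$ this first gives $u\gr b/2\gr s/2$.
It follows that $\varphi(u)\ls tb$.
Also $\sqrt t\ls tb$ and $1/\ell\gr1-t$, and therefore
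\begin{equation}\label{eq:u-lower}
 u\gr(1-3t)b.
\end{equation}

\smallskip
\noindent\emph{Step 2: the cost of the half-space.}
We have $\tau\gr48s^{-2}\ln s$.
The function $y\mapsto ye^{-\tau y^2/4}$ decreases on $[s/2,\infty)$ and is at most $s^{-2}$ there.
By \eqref{eq:two-comparisons} and Lemma~\ref{lem:gaussian-calculation},
\begin{equation}\label{eq:hard-cost}
 I_0\ls(1+Cs^{-2})\Psi(u)\ls e^{tL}\Psi(u),
\end{equation}
provided that $s_0$ is large enough.

\smallskip
\noindent\emph{Step 3: the cost of the penalty.}
Put $d=L/b$ and $\kappa=be^{\delta-L}$, so that $w_b(y)=\kappa(y-b+d)_+$.
Note that $d\ls tb$ and $\kappa d\ls2Le^{-L}$.
Let $0\ls r\ls d$.
Since $\eta$ is of class $\mathcal L(\ell)$, we have $\Pp\{\eta>b-r\}\gr\Psi(u-r/\ell)$.
By \eqref{eq:mills} and \eqref{eq:u-lower},
$$ \ln\frac{\Psi(u-r/\ell)}{\Psi(u)}\gr\frac r\ell(u-d)\gr(1-t)(1-4t)rb\gr rb-5tL. $$
Using $-\ln x\gr1-x$, we obtain
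\begin{align*}
 I_1\gr\E\big(1-e^{-w_b(\eta)}\big)&=\int_0^\infty\kappa e^{-\kappa y}\,\Pp\{\eta>b-d+y\}\,dy\\
 &\gr\kappa e^{-\kappa d-5tL}\,\Psi(u)\int_0^de^{rb}\,dr
 =(1-e^{-L})e^{\delta-\kappa d-5tL}\,\Psi(u).
\end{align*}
Since $1-e^{-L}\gr\exp(-2Le^{-L})$, the choice of $\delta$ gives $I_1\gr e^{tL}\Psi(u)$.
Together with \eqref{eq:hard-cost} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop:master}$]
We may assume that $|K|<\infty$.
Let $W_0$ be $0$ on $K$ and $+\infty$ elsewhere, and let $W_1(x)=\sum_iw_{b_i}(\langle x,v_i\rangle)$.
Sums of admissible functions are admissible, so $N$ applications of Lemma~\ref{lem:replacement} give $F(W_0)\gr F(W_1)$.

The function $\mathbf 1_K*\varphi_t$ has integral $|K|$.
By Jensen's inequality,
$$ F(W_0)+h(Z)\ls F(W_0,0)+h(Z)=\E\ln\frac{(\mathbf 1_K*\varphi_t)(Z)}{f_Z(Z)}\ls\ln|K|. $$
On the other hand, the conditional density of $X$ given $Z$ is $f_X(x)\varphi_t(x-Z)/f_Z(Z)$.
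Hence, for every $a$, Jensen's inequality gives
$$ \ln\int e^{\langle a,x\rangle-W_1(x)}\varphi_t(x-Z)\,dx\gr\ln f_Z(Z)+\E\big[\langle a,X\rangle-W_1(X)-\ln f_X(X)\,\big|\,Z\big]. $$
Since $\E X=0$, taking expectations yields $F(W_1)+h(Z)\gr h(X)-\E W_1(X)$.
Finally, each $\langle X,v_i\rangle$ has the law of $X_1$.
\end{proof}

\section{Polytopes with few facets and intersections of cubes}\label{section:4}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
Put $s=\sqrt n/\rho$, so that $s\to\infty$ and $s=o(\sqrt n)$.

(i) Let $P\supseteq B_2^n$ have $N$ facets, with outer unit normals $v_i$, and let $\vrad(P)\ls\rho$.
Put $b=se^{-1/s^2}$ and $K=\{x:\max_i\langle x,v_i\rangle\ls b\}$.
Then $K\subseteq bP$, and so
\begin{equation}\label{eq:scaled-volume}
 |K|\ls\omega_n(b\rho)^n=\omega_nn^{n/2}e^{-\rho^2}.
\end{equation}
Apply Proposition~\ref{prop:master} with $b$ in place of $s$, with $L=\min\{3\ln b,\rho\}$, and with $X$ uniform in $\sqrt nB_2^n$.
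Together with \eqref{eq:scaled-volume} it gives
$$ \rho^2\ls N\,\E w_b(X_1). $$
Here $\delta\to0$, $L/b^2\to0$ and $L/\rho^2\to0$.
If $f$ is the density of $X_1$, the three parts of Lemma~\ref{lem:marginals} give in turn
$$ \E w_b(X_1)\ls be^{\delta-L}\frac{f(b-L/b)}{(b-L/b)^2}\ls(1+o(1))\frac{f(b)}b\exp\left(\frac{L}{1-\rho^{-2}}-L\right)=(1+o(1))\frac{\rho^2}{N_n(\rho)}. $$
The error terms do not depend on $P$, and (i) follows.

\smallskip
(ii) Let $\alpha(r)=\sigma\{\theta:r\|\theta\|_\infty\ls1\}$ and $T(x)=\sigma\{\theta:\sqrt n\,\theta_1>x\}$.
We use the subindependence of coordinate slabs (compare~\cite{BPer}).
Given $\theta_j$, the other coordinates are uniform on a sphere of radius $(1-\theta_j^2)^{1/2}$.
The conditional probability that $|\theta_i|\ls1/r$ for all $i>j$ is therefore nondecreasing in $|\theta_j|$.
Chebyshev's association inequality and induction on $j$ give
\begin{equation}\label{eq:subindependence}
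 \alpha(r)\ls\big(1-2T(\sqrt n/r)\big)^n\ls\exp\big(-2nT(\sqrt n/r)\big).
\end{equation}
The substitution $r=\rho e^{y/s^2}$ in \eqref{eq:radial} gives
\begin{equation}\label{eq:mean-volume}
 \frac{\E|D_m|}{\omega_n\rho^n}=\rho^2\int_{-\infty}^\infty e^{\rho^2y}\,\alpha\big(\rho e^{y/s^2}\big)^m\,dy.
\end{equation}
We divide the line into four intervals and take $n$ large.

The interval $y\ls-1$ contributes at most $e^{-\rho^2}$.

For $-1\ls y\ls8$, Lemma~\ref{lem:marginals}(c) gives $2nmT(se^{-y/s^2})\gr(1+\varepsilon/2)e^{y-1}\rho^2$.
Since $y\ls e^{y-1}$, it follows from \eqref{eq:subindependence} that this interval contributes at most $9\rho^2\exp(-\varepsilon\rho^2/(2e^2))$.

For $8\ls y\ls s^2/2$ and $x=se^{-y/s^2}$ we have $(s^2-x^2)/2\gr y-y^2/s^2\gr y/2$.
Parts (a) and (c) of Lemma~\ref{lem:marginals} give
\begin{equation}\label{eq:middle-range}
 2nmT(x)\gr e^{y/2-1}\rho^2\gr2y\rho^2.
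\end{equation}
So this interval contributes at most $e^{-8\rho^2}$.

For $y\gr s^2/2$, that is, for $r\gr\sqrt e\rho$, we follow \cite[Section~7]{HL} and keep one factor $\alpha$ under the integral.
Since $N_n(\rho)/n\gr ce^{s^2/2}/s\to\infty$, we have $m-1\gr m/2$.
Using $2^n\ls\omega_nn^{n/2}$ and the first inequality in \eqref{eq:middle-range} at $y=s^2/2$, we bound the contribution by
$$ \frac{2^n}{\omega_n\rho^n}\,\alpha(\sqrt e\rho)^{m-1}\ls\exp\left(n\ln s-\frac{n}{2s^2}e^{s^2/4-1}\right). $$

All four contributions tend to zero.
Hence \eqref{eq:mean-volume} tends to zero, and Markov's inequality proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:profile}$]
With $s=\sqrt n/\rho$ we have
\begin{equation}\label{eq:count-in-s}
 \frac{N_n(\rho)}{2n}=\frac{\sqrt{2\pi}}{2es}\left(1-\frac{s^2}n\right)^{-n/2}.
\end{equation}
On $[1,\sqrt n)$ this is a continuous function of $s$ which increases from a bounded value to infinity.
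Choose $s$ so that it equals $(1+\varepsilon/2)m$.
The assumptions on $m$ give $s\to\infty$ and $s=o(\sqrt n)$.
Apply Theorem~\ref{th:main} with a sufficiently small number in place of $\varepsilon$.
Every $D_m$ has volume radius greater than $\rho$, whereas $\lceil(1+\varepsilon)m\rceil$ independent rotations give volume radius at most $\rho$ with probability tending to one.
This is the first assertion.

Now let $\ln m=o(\sqrt n)$, fix $y\neq0$, and put $s^2=2\ln m+\ln\ln m+2+\ln(4/\pi)+y$.
Then $(1-s^2/n)^{-n/2}\sim e^{s^2/2}$, and \eqref{eq:count-in-s} is asymptotic to $me^{y/2}$.
If $y>0$, Theorem~\ref{th:main}(i) gives $n/\vrad(D_m)^2<s^2$ for all rotations and all large $n$.
If $y<0$, Theorem~\ref{th:main}(ii) gives $n/\vrad(D_m)^2\gr s^2$ with probability tending to one.
By \eqref{eq:stirling},
$$ \frac{\pi e}2\left|\bigcap_{i=1}^mU_iQ_n\right|^{-2/n}=\left(1+O\left(\frac{\ln n}n\right)\right)\frac{n}{\vrad(D_m)^2}. $$
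Since $s^2\ln n=o(n)$ and $|y|$ may be arbitrarily small, the remaining assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:isoperimetry}$]
If all facets of a polytope $P_0\supseteq B_2^n$ touch $B_2^n$, then $|\partial P_0|=n|P_0|$, and hence $\iq(P_0)=\vrad(P_0)\,\iq(B_2^n)$.
This applies to $D_m$, so Theorem~\ref{th:main}(ii) gives the upper bound.
Lindel\"of's theorem (see \cite[Theorem~8]{BBN}) states that a polytope $P$ with outer unit normals $v_i$ satisfies $\iq(P)\gr\iq(P_0)$, where $P_0=\{x:\max_i\langle x,v_i\rangle\ls1\}$.
The lower bound is Theorem~\ref{th:main}(i) applied to $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:lebesgue-sidak}$]
Apply Proposition~\ref{prop:master} with $X$ Gaussian and $L=3\ln s$, so that $\delta\ls Cs^{-2}\ln^2s$.
We have $\E(g-y)_+\ls\varphi(y)/y^2$ for $y>0$, and $\varphi(b-L/b)\ls e^L\varphi(b)$.
Thus, for $b\gr s$,
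$$ \E w_b(g)\ls\frac{e^\delta}{(1-L/b^2)^2}\,\frac{\varphi(b)}b\ls\left(1+\frac{C\ln^2s}{s^2}\right)\Psi(b) $$
by \eqref{eq:mills}.
This proves \eqref{eq:lebesgue-sidak}.

For the optimality, let $s\to\infty$ with $s^4=o(n)$, and put $\rho=\sqrt n/s$, $b=se^{-1/s^2}$ and $m=\lceil(1+\varepsilon)N_n(\rho)/(2n)\rceil$.
By Theorem~\ref{th:main}(ii), \eqref{eq:scaled-volume} and \eqref{eq:stirling}, there are rotations with
$$ |bD_m|\ls(2\pi e)^{n/2}e^{-\rho^2}. $$
By \eqref{eq:mills} and \eqref{eq:count-in-s}, the corresponding sum in \eqref{eq:lebesgue-sidak} is $2nm\Psi(b)\sim(1+\varepsilon)\rho^2$, which is $o(n)$.
As $\varepsilon$ is arbitrary, neither constant can be improved.
\end{proof}

For comparison, here is what \v Sid\'ak's lemma gives for a symmetric polytope $P$ as in Theorem~\ref{th:main}(i), when $s=\sqrt n/\rho$ satisfies $s^4=o(n)$.
Let $b=se^{-y/s^2}$ with $y>0$ fixed.
The Gaussian measure of $bP$ is at least $\exp(-(1+o(1))N\Psi(b))$.
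It is at most that of $b\rho B_2^n$, which is $\exp(-(1+o(1))ny^2/s^4)$.
The best choice, $y=2$, gives $N\gr(4/e-o(1))N_n(\rho)/s^2$.
This falls short of the truth by a factor of order $s^2\simeq\ln(N_n(\rho)/n)$.

\section{A fixed number of rotations of \texorpdfstring{$B_p^n$}{Bp}}\label{section:5}

Call $f:\R\to(0,1]$ a Gaussian mixture if $f(y)=\int e^{-\lambda y^2/2}\,d\mu(\lambda)$ for a probability measure $\mu$ on $[0,\infty)$.
By Bernstein's theorem, $e^{-\beta|y|^p}$ is a Gaussian mixture for $\beta\gr0$ and $0<p\ls2$.
This representation, and the determinantal formula to which it leads, were applied to sections of $B_p^n$ by Eskenazis, Nayar and Tkocz~\cite{ENT} and by Nayar and Tkocz~\cite{NT}.
For such functions there is a counterpart of Theorem~\ref{th:lebesgue-sidak} without an error term.

\begin{proposition}\label{prop:mixtures}
Let $f_1,\ldots,f_N$ be Gaussian mixtures and $v_1,\ldots,v_N\in S^{n-1}$.
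Let $\nu$ be a probability measure on $\R$ with $\int y^2\,d\nu=1$ and $H(\nu)<\infty$.
Then
\begin{equation}\label{eq:mixtures}
 \ln\int_{\R^n}\prod_{i=1}^Nf_i(\langle x,v_i\rangle)\,dx\gr\frac n2\ln(2\pi e)+\sum_{i=1}^N\left(\int\ln f_i\,d\nu-H(\nu)\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mu_i$ represent $f_i$, and fix $0<\varepsilon<1$.
Given $b_i\in(0,1]$, let $\lambda_1,\ldots,\lambda_N$ be independent with laws $z_i^{-1}(\lambda+b_i)^{-1/2}\,d\mu_i(\lambda)$, where
$$ z_i=\int(\lambda+b_i)^{-1/2}\,d\mu_i(\lambda)=\int f_i(y)e^{(1-b_i)y^2/2}\,d\gamma(y). $$
The number $q_i=\E(\lambda_i+b_i)^{-1}$ depends continuously on $b_i$ and is at most one when $b_i=1$.
Choose $b_i$ so that $q_i=1$ if this is possible, and put $b_i=\varepsilon$ otherwise.
In both cases $q_i\ls1$ and $b_iq_i\gr b_i-\varepsilon$.

Let $I$ be the integral on the left of \eqref{eq:mixtures}.
Integrating first in $x$ and then using Jensen's inequality, we get
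$$ I=(2\pi)^{n/2}\,\E R^{-1/2}\prod_iz_i\gr(2\pi)^{n/2}(\E R)^{-1/2}\prod_iz_i,\qquad R=\frac{\det\left(\sum_i\lambda_i\,v_i\otimes v_i\right)}{\prod_i(\lambda_i+b_i)}. $$
By the Cauchy--Binet formula and independence,
\begin{align*}
 \E R&=\sum_{|S|=n}\det\big((v_i)_{i\in S}\big)^2\prod_{i\in S}(1-b_iq_i)\prod_{i\notin S}q_i\\
 &\ls\det\left(\sum_i(1-b_iq_i)\,v_i\otimes v_i\right)\ls\exp\left(\sum_i(1-b_iq_i)-n\right),
\end{align*}
where the last step applies $x\ls e^{x-1}$ to the eigenvalues.
Therefore
$$ \ln I\gr\frac n2\ln(2\pi e)+\sum_i\ln\int f_i(y)e^{(1-b_i)(y^2-1)/2}\,d\gamma(y)-\frac{N\varepsilon}2. $$
Now use $\ln\int e^\psi\,d\gamma\gr\int\psi\,d\nu-H(\nu)$ and $\int(y^2-1)\,d\nu=0$, and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:lp}$]
We begin with the lower bound.
Let $D=\bigcap_jU_jB_p^n$ and, for $y\in(0,\infty)^m$,
$$ V(y)=\big|\{x:\|U_j^{-1}x\|_p^p\ls y_j,\ 1\ls j\ls m\}\big|. $$
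The function $V$ is log-concave by the Brunn--Minkowski inequality, nondecreasing in each variable, and homogeneous of degree $n/p$.
A supergradient of $\ln V$ at $(1,\ldots,1)$ thus has the form $(n/p)\tau$, with $\tau_j\gr0$ and $\sum_j\tau_j=1$.
The supergradient inequality at $y/\langle\tau,y\rangle$ gives
$$ V(y)\ls|D|\,\langle\tau,y\rangle^{n/p}. $$
Let $\beta>0$, and let $E_1,\ldots,E_m$ be independent standard exponential variables.
Apply the last inequality with $y_j=E_j/(\beta\tau_j)$, letting $y_j\to\infty$ if $\tau_j=0$, and take expectations.
This gives
$$ \int_{\R^n}\exp\left(-\beta\sum_{j=1}^m\tau_j\|U_j^{-1}x\|_p^p\right)dx\ls|D|\,\beta^{-n/p}\,\frac{\Gamma(m+n/p)}{\Gamma(m)}. $$
Let $\nu$ be as in the definition of $c_{p,m}$, and put $a=(\int|y|^p\,d\nu)^{1/p}$.
By Proposition~\ref{prop:mixtures}, applied to the $mn$ columns of $U_1,\ldots,U_m$, the integral on the left is at least $(2\pi e)^{n/2}\exp(-n\beta a^p-nmH(\nu))$.
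Taking $\beta=1/(pa^p)$ and optimizing over $\nu$, we obtain, for all rotations,
$$ |D|\gr(2\pi e)^{n/2}\,c_{p,m}^n\,\frac{\Gamma(m)}{(ep)^{n/p}\,\Gamma(m+n/p)}. $$
In particular $c_{p,m}<\infty$, and Stirling's formula gives $\vrad(D)\gr(1-o(1))c_{p,m}n^{1/2-1/p}$.

For the upper bound let $\alpha(r)=\sigma\{\theta:r\|\theta\|_p\ls1\}$.
We claim that
\begin{equation}\label{eq:lp-claim}
 r^n\alpha(r)^m\ls(C\sqrt n)^m\big(c_{p,m}n^{1/2-1/p}\big)^n\qquad(r>0).
\end{equation}
This is a standard maximum entropy estimate (compare~\cite{KR}), and we include the proof.
Write $r=n^{1/2-1/p}/a$.
The set
$$ S_a=\{x:|x|^2\ls n,\ \|x\|_p^p\ls na^p\} $$
has volume at least $\omega_nn^{n/2}\alpha(r)$.
For $0\ls u\ls1$ let $\nu_u$ be the dilate with variance one of the probability measure with density proportional to $\exp(-u|y|^p-(1-u)y^2)$.
Its entropy is $h_u=\frac12\ln(2\pi e)-H(\nu_u)$, and $a_u=(\int|y|^p\,d\nu_u)^{1/p}$ is continuous in $u$.
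Hence one of the following three cases occurs.

If $a=a_u$ for some $u$, then the density of $\nu_u^{\otimes n}$ is at least $e^{-nh_u}$ on $S_a$.
So $|S_a|\ls e^{nh_u}$, and \eqref{eq:stirling} gives $\alpha(r)\ls C\sqrt n\,e^{-nH(\nu_u)}$.

If $a\ls a_1$, the same argument gives $|\{\|x\|_p^p\ls na_1^p\}|\ls e^{nh_1}$.
By scaling, $\alpha(r)\ls C\sqrt n\,(a/a_1)^ne^{-nH(\nu_1)}$.

If $a\gr a_0$, we use $\alpha(r)\ls1$ and $H(\nu_0)=0$.

In each case $a^{-n}\alpha(r)^m\ls(C\sqrt n)^mc_{p,m}^n$, which is \eqref{eq:lp-claim}.
Since $\alpha(r)=1$ for $r\ls n^{-1/2}$ and $\alpha(r)=0$ for $r>1$, formula \eqref{eq:radial} gives
$$ \E|D|\ls\omega_n(1+n\ln n)\sup_{r>0}r^n\alpha(r)^m\ls\omega_n\big((1+o(1))c_{p,m}n^{1/2-1/p}\big)^n. $$
Markov's inequality and the lower bound prove both assertions of the theorem.
\end{proof}

\appendix
\section{One-dimensional calculations}\label{appendix}

\begin{lemma}\label{lem:gaussian-calculation}
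Let $0<\tau<1$ and $u\sqrt\tau\gr1$, and put $Y_0=(u+\sqrt{1-\tau}\,g)/\sqrt\tau$.
Then
$$ -\E\ln\Phi(Y_0)\ls\big(1+Cue^{-\tau u^2/4}\big)\Psi(u). $$
\end{lemma}

\begin{proof}
Put $\lambda=u\sqrt\tau$ and $R(y)=-\ln\Phi(y)-\Psi(y)$.
For $y\gr0$ we have $R(y)\ls\Psi(y)^2\ls e^{-y^2}\ls e^{\lambda^2/4-\lambda y}$.
For $y<0$ we have $R(y)\ls C(1+y^2)\ls Ce^{-\lambda y}$, because $\lambda\gr1$.
Hence
$$ \E R(Y_0)\ls Ce^{\lambda^2/4}\,\E e^{-\lambda Y_0}=C\exp\left(-\frac{u^2}2-\frac{\tau u^2}4\right)\ls Cue^{-\tau u^2/4}\Psi(u) $$
by \eqref{eq:mills}.
Finally, if $g'$ is an independent copy of $g$, then $\E\Psi(Y_0)=\Pp\{\sqrt\tau g'-\sqrt{1-\tau}\,g>u\}=\Psi(u)$.
\end{proof}

\begin{lemma}\label{lem:marginals}
Let $s\to\infty$ and $s=o(\sqrt n)$, and put $\rho=\sqrt n/s$.
Let $f$ be the density of the first coordinate of a uniform point of $\sqrt nB_2^n$ or of $\sqrt nS^{n-1}$, and let $T(x)=\int_x^\infty f$.
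For large $n$ the following hold.
\begin{enumerate}
\item[{\rm (a)}] If $2\ls x\ls s$, then $\int_x^\infty(y-x)f(y)\,dy\ls f(x)/x^2$ and $T(x)\gr T(s)e^{(s^2-x^2)/2}$.
\item[{\rm (b)}] If $0\ls r\ls x\ls s$, then $f(x-r)\ls f(x)\exp\big(rx/(1-\rho^{-2})\big)$.
\item[{\rm (c)}] Uniformly for $y$ in a bounded interval and $x=se^{-y/s^2}$,
$$ T(x)\sim\frac{f(x)}x\sim\frac{e^{y-1}\rho^2}{N_n(\rho)}. $$
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f(x)=c_n(1-x^2/n)_+^{(n-j)/2}$, where $j=1$ for the ball, $j=3$ for the sphere, and $c_n\to(2\pi)^{-1/2}$.
On $[0,\sqrt n)$,
$$ -(\ln f)'(x)=\frac{(n-j)x}{n-x^2}. $$
This is at most $x/(1-x^2/n)$, which gives (b).
It is at least $x$ when $x\gr2$, and then $f(x+r)\ls f(x)e^{-xr}$ for all $r\gr0$.
Integration gives the first estimate in (a), and also $T(x)\ls f(x)/x$.
The latter says that $-(\ln T)'(x)\gr x$, and the second estimate in (a) follows.

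On $[s-2,s+2]$ we have $-(\ln f)'\sim s$ uniformly.
For $x$ as in (c) this gives $T(x)\gr\int_x^{x+1}f\gr(1-o(1))f(x)/x$.
Since $s-x=(y+o(1))/s$, it also gives $f(x)\sim e^yf(s)$.
It remains to note that
$$ \frac{f(s)}s\sim\frac{\rho}{\sqrt{2\pi n}}\left(1-\frac1{\rho^2}\right)^{n/2}=\frac{\rho^2}{eN_n(\rho)}. $$
This proves (c).
\end{proof}

\begin{thebibliography}{99}\footnotesize

\bibitem{BL} D.~Bakry and M.~Ledoux, \emph{L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. 123 (1996), 259--281.

\bibitem{BBN} K.~Ball, K.~J.~B\"or\"oczky and A.~Naor, \emph{Approximate isoperimetry for convex polytopes}, arXiv:2509.13898.

\bibitem{BP} K.~Ball and A.~Pajor, \emph{Convex bodies with few faces}, Proc. Amer. Math. Soc. 110 (1990), 225--231.

\bibitem{BPer} K.~Ball and I.~Perissinaki, \emph{The subindependence of coordinate slabs in $\ell_p^n$ balls}, Israel J. Math. 107 (1998), 289--299.

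\bibitem{BF} I.~B\'ar\'any and Z.~F\"uredi, \emph{Approximation of the sphere by polytopes having few vertices}, Proc. Amer. Math. Soc. 102 (1988), 651--659.

\bibitem{Caffarelli} L.~A.~Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. 214 (2000), 547--563.

\bibitem{CP} B.~Carl and A.~Pajor, \emph{Gelfand numbers of operators with values in a Hilbert space}, Invent. Math. 94 (1988), 479--504.

\bibitem{Eldan} R.~Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013), 532--569.

\bibitem{ENT} A.~Eskenazis, P.~Nayar and T.~Tkocz, \emph{Gaussian mixtures: entropy and geometric inequalities}, Ann. Probab. 46 (2018), 2908--2945.

\bibitem{Gluskin} E.~D.~Gluskin, \emph{Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces}, Math. USSR-Sb. 64 (1989), 85--96.

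\bibitem{HL} A.~Hmadi and D.-M.~Liakopoulos, \emph{Negative moments of the support function and applications to isotropic convex bodies}, arXiv preprint, September 2026.

\bibitem{HK} S.~Hoehner and G.~Kur, \emph{On the optimality of random partial sphere coverings in high dimensions}, arXiv:2501.10607.

\bibitem{JM} C.~Jones and M.~McPartlon, \emph{Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere}, arXiv:1907.05515.

\bibitem{KN} S.~Karlin and A.~Novikoff, \emph{Generalized convex inequalities}, Pacific J. Math. 13 (1963), 1251--1279.

\bibitem{KR} S.~S.~Kim and K.~Ramanan, \emph{A conditional limit theorem for high-dimensional $\ell^p$-spheres}, J. Appl. Probab. 55 (2018), 1060--1077.

\bibitem{NT} P.~Nayar and T.~Tkocz, \emph{On a convexity property of sections of the cross-polytope}, Proc. Amer. Math. Soc. 148 (2020), 1271--1278.

\bibitem{ST} M.~Shcherbina and B.~Tirozzi, \emph{Rigorous solution of the Gardner problem}, Comm. Math. Phys. 234 (2003), 383--422.

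\bibitem{Sidak} Z.~\v Sid\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc. 62 (1967), 626--633.

\bibitem{SW} S.~J.~Szarek and E.~Werner, \emph{A nonsymmetric correlation inequality for Gaussian measure}, J. Multivariate Anal. 68 (1999), 193--211.

\end{thebibliography}

\bigskip

\noindent {\bf Keywords:} intersections of rotations, polytopes with few facets, isoperimetric quotient, \v Sid\'ak's lemma, Gaussian isoperimetry, Gaussian mixtures.

\smallskip

\noindent {\bf 2020 Mathematics Subject Classification:} Primary 52A23; Secondary 52A22, 52A40, 52B60, 60E15.

\end{document}
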